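# A Square-Root Threshold for Gradient-Product Preconditioners: NG+ and RMSProp on Noisy Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

NG+ preconditions by the inverse of an averaged matrix product of gradients, whereas RMSProp and one-sided Shampoo use the inverse square root. At a constant learning rate, this matrix controls the fluctuations from which it is estimated. We analyze this feedback for every exponent $p\in(0,1]$, without momentum, on strongly convex quadratics with additive i.i.d. noise of nonsingular covariance. The learning rate and the noise level are arbitrary.

The matrix has a unique equilibrium on all such problems if and only if $p\le 1/2$. For every $p>1/2$, a damped method can be trapped in either of two states whose effective learning rates differ by any prescribed factor. NG+ has a unique equilibrium if the Hessian is a Kronecker product, or if the noise covariance is proportional to the Hessian up to a factor of two. From a stable initial matrix and with sufficiently slow averaging, the matrix converges with high probability for NG+ in these two cases, and for RMSProp on every problem in the model. The undamped full-matrix limit for $p=1$ is exactly the noise covariance plus half the learning rate times the Hessian.

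## 1 Introduction

Many optimizers for deep learning build a curvature matrix from products of gradients. RMSProp [2] keeps one number per coordinate. Shampoo [3] and its one-sided version [4] keep matrices. NG+, proposed by Yang, Xu, Cui, Wen and Xu [1], keeps one matrix per layer, called the generalized Fisher information matrix (GFIM). It applies the full inverse of this matrix, so it removes the square root from one-sided Shampoo. Whether the root should be removed is still debated [5]. So is the use of gradient products as curvature when the statistical model is misspecified [6].

Both questions depend on what the matrix becomes during training. A preconditioner determines how the iterates fluctuate, the fluctuations enter the gradients, and the gradients determine the next preconditioner. This feedback disappears when the learning rate vanishes at a fixed noise level. Without noise, it has been modeled by central flows [7]. To our knowledge, between these regimes it was not known whether the feedback has a single equilibrium, even for RMSProp on a quadratic with a general Hessian and noise covariance.

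In this paper, we answer this question for the noisy quadratic model [8], with additive noise and no momentum. For a preconditioner $F^{-p}$, the equilibrium is unique for every Hessian, noise covariance, learning rate and layer shape exactly when $p\le1/2$. The positive direction comes from a monotonicity property of the covariance of the steps. The negative direction comes from an explicit construction with two trapping regions. For NG+, we give two conditions under which the GFIM converges from every stable initial matrix, with high probability under slow averaging, and we describe its limit. These conditions are approximate or exact forms of the usual justifications for natural gradient methods: the Fisher identity, and the Kronecker structure behind KFAC [9].

## 2 NG+ with a Constant Learning Rate

We store the layers $\Theta^j\in\mathbb R^{m_j\times n_j}$ as one block-diagonal $m\times n$ matrix $\Theta$, where $m=\sum_j m_j$ and $n=\sum_jn_j$. Layers preconditioned on the right are transposed. Let $\mathcal X$ be the space of such matrices, with the Frobenius inner product. Let $\mathcal S$ be the space of symmetric block-diagonal $m\times m$ matrices with block sizes $m_j$.

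For $P\in\mathcal S$, denote the operator $X\mapsto PX$ on $\mathcal X$ by $[P]$. For a symmetric operator $S$ on $\mathcal X$, define its partial trace $\Gamma(S)\in\mathcal S$ by
$$\operatorname{tr}(P\,\Gamma(S))=\operatorname{tr}([P]S)\qquad\text{for all }P\in\mathcal S .$$
The map $\Gamma$ preserves the semidefinite order and satisfies $\Gamma([P]S[P])=P\,\Gamma(S)P$. If $G\otimes G$ denotes $\operatorname{vec}(G)\operatorname{vec}(G)^\top$, then $\Gamma(G\otimes G)=GG^\top$. Thus $\Gamma$ sends the empirical Fisher matrix to the GFIM.

### 2.1 Algorithmic Framework

**Algorithm 1.** The inputs are $\Theta_0$, a matrix $F_0\succ0$ in $\mathcal S$, a learning rate $\alpha>0$, an exponent $p\in(0,1]$, weights $\epsilon_k$ and a period $\mathcal T$. For $k=0,1,\dots$:

1. Compute the mini-batch gradient $\mathbf G_k$.
2. Set $F_{k+1}=(1-\epsilon_k)F_k+\epsilon_k(\mathbf G_k\mathbf G_k^\top+\Lambda_k)$.
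3. If $k\bmod\mathcal T=0$, set $\widehat F_k=F_{k+1}$. Otherwise set $\widehat F_k=\widehat F_{k-1}$.
4. Set $\Theta_{k+1}=\Theta_k-\alpha\widehat F_k^{-p}\mathbf G_k$.

With $p=1$ and $\Lambda_k=\lambda I$, this is NG+ with the damped mini-batch construction of [1, Section 2.3]. The per-sample GFIM equals $\mathbf G_k\mathbf G_k^\top$ plus the within-batch covariance, so that construction is covered by adding this covariance to $\Lambda_k$.

The choice $p=1/2$ gives one-sided Shampoo, and it gives RMSProp when all blocks are $1\times1$. A single block with $n=1$ and $p=1$ gives the full empirical Fisher method.

**Assumption 1.**

1. $\Psi(\Theta)=\frac12\langle\Theta-\Theta^*,H(\Theta-\Theta^*)\rangle$ for an operator $H\succ0$ on $\mathcal X$.
2. $\mathbf G_k=\nabla\Psi(\Theta_k)+\xi_k$, and the pairs $(\xi_k,\Lambda_k)$ are i.i.d.
3. $\xi_k$ has mean zero, covariance $\Sigma\succ0$ and a finite fourth moment.
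4. $\Lambda_k\in\mathcal S$ is positive semidefinite, with mean $\Lambda$ and a finite second moment.
5. The weights $\epsilon_k\in[0,1)$ are deterministic and nonincreasing.

We measure the failure of the Fisher identity $\Sigma\propto H$ by
$$\rho=\lambda_{\max}(H^{-1}\Sigma)/\lambda_{\min}(H^{-1}\Sigma)\ge1 .$$
This ratio does not depend on the batch size.

### 2.2 Interpretation of the GFIM as an Equilibrium

Suppose that the matrix is frozen at $F$. The iteration is stable exactly when $F$ belongs to
$$\mathcal D=\{F\in\mathcal S:\ F\succ0,\ [F^p]\succ\tfrac\alpha2H\}.$$
This set contains $\lambda_0I$ for all large $\lambda_0$. For $F\in\mathcal D$, let $C(F)$ be the stationary covariance of the iterate. The gradient then has second moment $S(F)=\Sigma+HC(F)H$, and the statistic in Step 2 has mean
$$\Phi(F)=\Lambda+\Gamma(S(F)).$$
An *equilibrium* is a matrix $F\in\mathcal D$ with $\Phi(F)=F$. The *averaged flow* is
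$$\dot F=\Phi(F)-F. \tag{1}$$

To state results for Algorithm 1 itself, put $s_k=\sum_{j<k}\epsilon_j$. We say that the method *settles at $F^*$ from $F_0$* if the following holds. For every $\Theta_0$, $\mathcal T$ and $\gamma>0$, there are $s_*,\varepsilon_*>0$ such that, whenever $\sum_k\epsilon_k^2\le\varepsilon_*$, with probability at least $1-\gamma$:

- $\|F_k-F^*\|\le\gamma$ for all $k$ with $s_k\ge s_*$;
- $F_k\to F^*$ if $\sum_k\epsilon_k=\infty$.

This covers running averages $\epsilon_k=1/(k+k_0)$ with large $k_0$. It also covers a constant weight $1-\beta$ during the first $\varepsilon_*/(1-\beta)^2$ steps. Only the averaging is slow. The learning rate stays fixed.

### 2.3 Comparisons with Related Works

**Small learning rates.** The analyses of Barakat and Bianchi [10] and of Li, Wen and Lyu [11] treat general losses with vanishing steps. Near a minimizer, their statistic follows the second moment of the noise, and the term $HC(F)H$ is negligible. All of our results concern this term.

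**Deterministic gradients.** Cohen et al. [7] derive, by informal averaging, a convex program for the stationary preconditioner of RMSProp at the edge of stability. Further derivations of central flows appear in [12, 13]. The oscillations of Adam and RMSProp near or beyond the stability threshold are studied in [14, 15]. Our equilibria lie strictly inside the stable set and depend on the full noise covariance.

**Sampling.** Preconditioning by the inverse gradient covariance is known to give approximate posterior samples in continuous-time or large-sample limits [16, 17, 18]. Theorem 5(i) is an exact discrete-time counterpart for the uncentered second moment. The loss formula in Theorem 5(iii) is an instance of Yaida's fluctuation–dissipation relation [19].

**Techniques.** The proof of Lemma 6 is a positive-real argument, in the tradition of Ljung [20]. Its statement for $C$ is a form of the positivity behind the Alizadeh–Haeberly–Overton direction in semidefinite programming [21, 22]. The passage from (1) to Algorithm 1 uses the standard Poisson-equation and lock-in methods [23, 24], and we give the details.

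## 3 Theoretical Analysis

### 3.1 Uniqueness of the Equilibrium

**Theorem 2.** *Suppose that Assumption 1 holds and that either*
$$0<p\le\tfrac12,\qquad\text{or}\qquad\tfrac12<p\le1\ \text{ and }\ \rho\le\frac{2p}{2p-1}.$$
*Then, for all $\alpha$, $\Lambda$ and block shapes, there is exactly one equilibrium $F^*$. It is locally exponentially stable for (1), and the method settles at $F^*$ from every $F_0$ in a neighborhood of $F^*$.*

For $p\le1/2$ there is no condition relating $H$ and $\Sigma$. No larger exponent has this property.

**Theorem 3.** *Let $p\in(1/2,1]$, $\alpha>0$ and $R>1$. There is an instance of Assumption 1 with $1\times1$ blocks, Gaussian noise and $\Lambda_k=\lambda I\succ0$, together with two disjoint compact boxes in $\mathcal D$, such that:*

1. *Each box contains an equilibrium.*
2. *The effective learning rate $\alpha F_{11}^{-p}$ in the first box is at least $R$ times that in the second.*
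3. *If $F_0$ is interior to either box, the probability that $F_k$ stays in that box for all $k$ tends to one as $\sum_k\epsilon_k^2\to0$.*

*There is also an instance with a single square block and at least two equilibria.*

The construction explains the threshold. Consider a coordinate that follows a smoothly moving target with effective learning rate $\ell$. The target dictates its step length, so its gradient is proportional to $1/\ell$. The method therefore replaces $\ell$ by a multiple of $\ell^{2p}$, which amplifies deviations when $2p>1$. Theorem 2 shows that no coupling between coordinates produces a worse effect at the level of equilibria.

### 3.2 Global Convergence

**Theorem 4.** *Suppose that Assumption 1 and one of the following conditions hold:*

- *(a) $p\le1/2$ and all $m_j=1$;*
- *(b) $p=1$ and $\rho\le2$;*
- *(c) $p=1$ and $H(X)=AXB$, where $A$ and $B$ are positive definite and block diagonal with block sizes $m_j$ and $n_j$.*

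*Then there is exactly one equilibrium $F^*$. The flow (1) converges to it from every $F_0\in\mathcal D$, and the method settles at it from every such $F_0$. In case (c),*
$$\|A^{-1/2}(F(s)-F^*)A^{-1/2}\|_F\le e^{-s}\,\|A^{-1/2}(F_0-F^*)A^{-1/2}\|_F .$$
*On the event $F_k\to F^*$, the empirical distribution and second moments of the iterates converge almost surely to the stationary ones of the iteration frozen at $F^*$.*

Case (a) includes RMSProp and its row-wise and layer-wise variants. Case (c) allows any noise covariance, and it includes the full empirical Fisher method with any Hessian.

### 3.3 The Limit of the GFIM

For $F\succ0$ in $\mathcal S$, let $\kappa(F)$ be the ratio of the extreme eigenvalues of $[F]^{-1}H$. Put $\kappa^*=\inf_F\kappa(F)$.

**Theorem 5.** *Suppose that Assumption 1 holds and $p=1$.*

*(i) If $H=[A]$ and $\Lambda=0$, then*
$$F^*=\Gamma(\Sigma)+\tfrac\alpha2A,\qquad\Gamma(C(F^*))=\tfrac\alpha2A^{-1}.$$
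*In particular, the full empirical Fisher method has $F^*=\Sigma+\frac\alpha2H$. For Gaussian noise, its stationary law at $F^*$ has density proportional to $\exp(-2\Psi/\alpha)$, whatever $\Sigma$ is.*

*(ii) If $\Sigma=H/b$ for some $b>0$, then $(F^*)^{-1}$ is the unique minimizer of*
$$-\log\det Q+\operatorname{tr}(Q\Lambda)-\frac2{\alpha b}\log\det\Big(\frac2\alpha H^{-1}-[Q]\Big)$$
*over $Q\in\mathcal S$ with $0\prec[Q]\prec\frac2\alpha H^{-1}$.*

*(iii) If $\Lambda=0$, then at every equilibrium $F$ the stationary mean of $\Psi$ is $\alpha m/4$, and*
$$\kappa(F)\le\Big(m+\frac2\alpha\operatorname{tr}(H^{-1}\Sigma)\Big)\kappa^* .$$

Part (ii) places the GFIM on the central path of a determinant maximization problem [25]. The barrier parameter is $2/(\alpha b)$, where $b$ plays the role of the batch size.

Part (iii) needs neither the Fisher identity nor Kronecker structure. Once $\alpha m\ge2\operatorname{tr}(H^{-1}\Sigma)$, every undamped equilibrium is within a factor $2m$ of the best one-sided preconditioner. All proofs are in the Appendix.

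## 4 Conclusion

On noisy quadratics, $1/2$ is the largest exponent for which a gradient-product preconditioner always has a unique equilibrium. NG+ gives up this guarantee. It recovers it under a Kronecker Hessian or an approximate Fisher identity, and its undamped equilibria carry curvature information even under arbitrary noise covariance.

The results do not cover nonquadratic losses, state-dependent noise, momentum or unstable initial matrices. Two further questions remain open here: (i) global convergence for $p\le1/2$ with blocks of size $m_j>1$, where we prove only uniqueness and local convergence, and (ii) the largest admissible $\rho$ for a given $p>1/2$.

## References

[1] M. Yang, D. Xu, Q. Cui, Z. Wen, P. Xu. NG+: A multi-step matrix-product natural gradient method for deep learning. arXiv:2106.07454, 2021.

[2] T. Tieleman, G. Hinton. Lecture 6.5: RMSProp. Coursera, 2012.

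[3] V. Gupta, T. Koren, Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.

[4] S. Xie, T. Wang, S. Reddi, S. Kumar, Z. Li. Structured preconditioners in adaptive optimization: A unified analysis. ICML, 2025.

[5] W. Lin et al. Can we remove the square-root in adaptive gradient methods? A second-order perspective. ICML, 2024.

[6] F. Kunstner, L. Balles, P. Hennig. Limitations of the empirical Fisher approximation for natural gradient descent. NeurIPS, 2019.

[7] J. Cohen, A. Damian, A. Talwalkar, J. Z. Kolter, J. D. Lee. Understanding optimization in deep learning with central flows. ICLR, 2025.

[8] G. Zhang et al. Which algorithmic choices matter at which batch sizes? Insights from a noisy quadratic model. NeurIPS, 2019.

[9] J. Martens, R. Grosse. Optimizing neural networks with Kronecker-factored approximate curvature. ICML, 2015.

[10] A. Barakat, P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. SIAM J. Optim., 2021.

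[11] X. Li, H. Wen, K. Lyu. Adam reduces a unique form of sharpness. NeurIPS, 2025.

[12] R. Berthier. The multiple timescales of gradient descent on the edge of stability. arXiv:2609.01034, 2026.

[13] E. Regis, S. Chewi. Unifying central flow, rod flow, and the edge coupling. arXiv:2611.08358, 2026.

[14] Y. Fong, H. Yang. Adam at the edge of stability. arXiv:2608.20638, 2026.

[15] K. Loh, J. D. Mireles James, Z. Xu, M. Tao. The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078, 2026.

[16] S. Ahn, A. Korattikara, M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. ICML, 2012.

[17] S. Mandt, M. Hoffman, D. Blei. Stochastic gradient descent as approximate Bayesian inference. JMLR, 2017.

[18] S. L. Smith et al. Stochastic natural gradient descent draws posterior samples in function space. arXiv:1806.09597, 2018.

[19] S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. ICLR, 2019.

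[20] L. Ljung. On positive real transfer functions and the convergence of some recursive schemes. IEEE Trans. Automat. Control, 1977.

[21] M. Shida, S. Shindoh, M. Kojima. Existence and uniqueness of search directions in interior-point algorithms for the SDP and the monotone SDLCP. SIAM J. Optim., 1998.

[22] R. Monteiro, J.-S. Pang. On two interior-point mappings for nonlinear semidefinite complementarity problems. Math. Oper. Res., 1998.

[23] A. Benveniste, M. Métivier, P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[24] V. Borkar. *Stochastic Approximation: A Dynamical Systems Viewpoint*. Cambridge, 2008.

[25] L. Vandenberghe, S. Boyd, S.-P. Wu. Determinant maximization with linear matrix inequality constraints. SIAM J. Matrix Anal. Appl., 1998.

[26] R. Bhatia. *Matrix Analysis*. Springer, 1997.

## Appendix A: Auxiliary Lemmas

Put $x=(\alpha/2)^{-1/(2p)}(\Theta-\Theta^*)$, and divide $F$, $\Sigma$ and $\Lambda_k$ by $(\alpha/2)^{1/p}$. This leaves $H$ unchanged and makes $\alpha=2$, which we assume from now on.

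Write $g_k$ for the rescaled gradient, $P=F^p$ and $Q=P^{-1}$. We omit brackets in products with operators, so stability reads $P\succ H$. For $E\in\mathcal S$ and an operator $S$, we write $\langle E,S\rangle=\operatorname{tr}(E\,\Gamma(S))$. The letter $c$ denotes positive constants that may change from line to line.

We use two facts from [26, Chapter V]. The map $F\mapsto F^p$ is operator monotone and operator concave. In an eigenbasis, the derivative of a matrix function multiplies the entries of the direction by the divided differences of the scalar function.

Consequently $\mathcal D$ is convex. The derivative $\mathcal L$ of $F\mapsto F^p$ preserves the semidefinite order and multiplies entries by positive numbers. It also satisfies $\mathcal L[F]=pP$.

### A.1 Monotonicity

The frozen iteration is $x_{k+1}=Mx_k-2Q\xi_k$, where $M=I-2QH$. Let
$$w=\tfrac12(e^{i\omega}-1),\qquad T=(wP+H)^{-1},$$
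and let $\int$ denote the average over $\omega\in[-\pi,\pi]$. The transfer functions from $\xi_k$ to $x_k$ and to $Qg_k=(x_k-x_{k+1})/2$ are $-T$ and $wT$. Parseval's identity gives
$$C=\int T\Sigma T^*,\qquad\Delta:=QSQ=\int|w|^2\,T\Sigma T^*. \tag{2}$$
Thus $C$, $\Delta$ and $S$ are linear and order-preserving in $\Sigma$.

Stationarity of $\mathbb E\langle x,Px\rangle$ gives $\operatorname{tr}(HC)=\operatorname{tr}(QS)$. Together with $S=\Sigma+HCH$, this yields
$$\operatorname{tr}\big((H^{-1}-Q)S\big)=\operatorname{tr}(H^{-1}\Sigma). \tag{3}$$

If $\Sigma=H$, the stationary equation for $H^{1/2}CH^{1/2}$ decouples in an eigenbasis of $H^{1/2}QH^{1/2}$. An eigenvalue $\mu$ gives the variance $\mu/(1-\mu)$. Hence, in this case, $S$ equals
$$S_H=(H^{-1}-Q)^{-1}. \tag{4}$$

Let $D$ denote the derivative with respect to $P$. For $E\in\mathcal S$, define
$$\mathcal B_\Sigma=-\langle E,D\Delta[E]\rangle,\qquad\mathcal N_\Sigma=\langle EQE,\Delta\rangle .$$
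Differentiating $S=P\Delta P$ gives
$$\langle QEQ,DS[E]\rangle=2\mathcal N_\Sigma-\mathcal B_\Sigma . \tag{5}$$

**Lemma 6.** *Let $P\succ H$. For every $\Sigma\succeq0$, we have $\langle E,DC[E]\rangle\le0$ and $\mathcal B_\Sigma\ge0$. If $\Sigma\succ0$ and $E\ne0$, then $\mathcal B_\Sigma>(2/\rho)\,\mathcal N_\Sigma\ge0$.*

*Proof.* Fix $\omega\ne0$ and a vector $\xi$. Put $u=T\xi$ and $u'=Du[E]$. Differentiating $(wP+H)u=\xi$ gives $Eu=-(P+H/w)u'$. Since $\operatorname{Re}(1/w)=-1$,
$$\operatorname{tr}\big(E\,D(uu^*)[E]\big)=2\operatorname{Re}(u'^*Eu)=-2u'^*(P-H)u'\le0 .$$
Write $\Sigma$ as a sum of rank-one terms and integrate as in (2). This proves the first two inequalities.

It follows that $\mathcal B_\Sigma$ and $\mathcal N_\Sigma$ are both linear and nondecreasing in $\Sigma$. By (4), $DS_H[E]=-S_HQEQS_H$. For $E\neq0$, equation (5) therefore gives
$$2\mathcal N_H-\mathcal B_H=-\|S_H^{1/2}QEQS_H^{1/2}\|_F^2<0 .$$
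Choose $\sigma>0$ with $\sigma H\preceq\Sigma\preceq\sigma\rho H$. Then
$$\mathcal B_\Sigma\ge\sigma\mathcal B_H>2\sigma\mathcal N_H\ge(2/\rho)\,\mathcal N_\Sigma .\qquad\blacksquare$$

### A.2 Invariant Sets

Call $\mathcal K\subset\mathcal D$ a *trap* if it is compact, convex and forward invariant for (1), has nonempty interior, and has no equilibrium on its boundary.

**Lemma 7.** *Every compact subset of $\mathcal D$ lies in the interior of a trap. On every trap, the map $F\mapsto F-\Phi(F)$ has Brouwer degree one, so the trap contains an equilibrium.*

*Proof.* We first control large matrices. Put $Q'=I/\|H\|$ and
$$W(F)=\operatorname{tr}(Q'F)-\frac{\operatorname{tr}F^{1-p}}{1-p},$$
with the last term replaced by $\log\det F$ when $p=1$. The function $W$ is convex, and $\nabla W=Q'-Q$. Since $F\succeq cI$ on $\mathcal D$, a subset of $\mathcal D$ is bounded if and only if $W$ is bounded above on it. By (3) and $Q'\preceq H^{-1}$,
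$$\dot W\le\operatorname{tr}(H^{-1}\Sigma)+\operatorname{tr}(Q'\Lambda)-\operatorname{tr}(Q'F)+\operatorname{tr}F^{1-p}.$$
Hence $\dot W<0$ whenever $W\ge W_0$, for any sufficiently large $W_0$.

We next control the distance to instability. Define the concave function
$$y(F)=\min\{\langle v,Pv\rangle:\langle v,Hv\rangle=1\}-1 ,$$
which is positive on $\mathcal D$. Any minimizer $v$ satisfies $Pv=(1+y)Hv$. If $\Sigma\succeq\sigma H$, then (4) gives
$$S\succeq\sigma(H^{-1}-Q)^{-1}\succeq\frac{\sigma}{y(1+y)}\,(Pv)\otimes(Pv). \tag{6}$$
Let $J=vv^\top\in\mathcal S$. Using $\dot P=\mathcal L[\Lambda+\Gamma(S)-F]$, we obtain
$$\langle v,\dot Pv\rangle\ge\frac{\sigma}{y(1+y)}\operatorname{tr}\big(J\,\mathcal L[PJP]\big)-p(1+y).$$

In an eigenbasis of $F$, the trace is a sum of the squared entries of $J$ with positive weights. On $\{W\le W_0\}$ these weights are bounded below, and $\operatorname{tr}J\ge1/\|H\|$. The trace is therefore bounded below by a positive constant.

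The right derivative of $y$ along the flow is the minimum of $\langle v,\dot Pv\rangle$ over the minimizers $v$. It is thus positive when $W\le W_0$ and $0<y\le y_0$, for any sufficiently small $y_0$. So $\{W\le W_0,\ y\ge y_0\}$ is a trap. The interiors of these sets exhaust $\mathcal D$.

Finally, let $F_\circ$ be interior to a trap. At a boundary point, $\Phi(F)-F$ is nonzero. By invariance, it is not a positive multiple of the outward direction $F-F_\circ$. The linear homotopy from $F-\Phi(F)$ to $F-F_\circ$ therefore has no boundary zero, and the degree is one. ∎

### A.3 From the Flow to the Algorithm

Let $\mathcal K\subset\mathcal D$ be compact and convex, and let $\pi$ be the Euclidean projection onto it. The *projected method* uses $\pi(\widehat F_k)$ in Step 4. It agrees with Algorithm 1 while $F_k$ stays in $\mathcal K$. The field $h(F)=\Phi(\pi F)-F$ is globally Lipschitz.

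**Lemma 8.** *If $\sum_k\epsilon_k^2\le1$, the projected method satisfies*
$$F_k=F_0+\sum_{j<k}\epsilon_jh(F_j)+Z_k ,$$
*where $Z_k$ converges almost surely and $\mathbb E\sup_k\|Z_k\|\le c\,(\sum_k\epsilon_k^2)^{1/2}$. The constant does not depend on the weights.*

*Proof.* Write $\|x\|_H^2=\langle x,Hx\rangle$. On $\mathcal K$, the eigenvalues of $H^{1/2}QH^{1/2}$ lie in a compact subset of $(0,1)$. Hence, for some $\varrho<1$, we have pathwise
$$\|x_{k+1}\|_H\le\varrho\|x_k\|_H+c\|\xi_k\| .$$
Thus $x_k$ and $g_k$ are bounded in $L^4$, and $F_k$ is bounded in $L^2$. With $r(k)=\mathcal T\lfloor k/\mathcal T\rfloor$, both $F_{k+1}-F_k$ and $\widehat F_k-F_k$ have $L^2$ norm at most $c\,\epsilon_{r(k)}$.

Evaluating $M$, $Q$ and $C$ at $\pi F$, define
$$U_F(x)=\Gamma\Big(H\sum_{l\ge0}M^l(x\otimes x-C)(M^\top)^lH\Big).$$
This is a quadratic polynomial in $x$ whose coefficients are bounded and Lipschitz in $F$.

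Let $x_k^+=Mx_k-2Q\xi_k$ be the step taken with $\pi F_k$, and let $\mathbb E_k$ condition on the past. Since $\mathbb E_k[x_k^+\otimes x_k^+]-C=M(x_k\otimes x_k-C)M^\top$,
$$U_{F_k}(x_k)-\mathbb E_kU_{F_k}(x_k^+)=\mathbb E_k[g_kg_k^\top+\Lambda_k]-\Phi(\pi F_k).$$
With $U_k=U_{F_k}(x_k)$, it follows that
$$g_kg_k^\top+\Lambda_k-\Phi(\pi F_k)=\zeta_k+(U_k-U_{k+1})+e_k .$$
Here $\zeta_k$ is $g_kg_k^\top+\Lambda_k+U_{F_k}(x_k^+)$ minus its conditional mean, and $e_k=U_{k+1}-U_{F_k}(x_k^+)$. We multiply each term by $\epsilon_k$ and sum.

- The $\zeta_k$ are martingale differences bounded in $L^2$. Doob's inequality and martingale convergence apply.
- We have $\|x_{k+1}-x_k^+\|\le c\|\widehat F_k-F_k\|\|g_k\|$, so Hölder's inequality gives $\mathbb E\|e_k\|\le c\,\epsilon_{r(k)}$. Moreover, $\sum_k\epsilon_k\epsilon_{r(k)}\le\mathcal T\sum_k\epsilon_k^2$.
- Summation by parts turns the middle terms into $\epsilon_0U_0-\epsilon_{k-1}U_k+\sum_{0<j<k}(\epsilon_j-\epsilon_{j-1})U_j$. The $U_j$ are bounded in $L^2$, so the series converges absolutely with mean norm at most $c\epsilon_0$. Also $\mathbb E\sum_k\epsilon_{k-1}^2\|U_k\|^2\le c\sum_k\epsilon_k^2$, which controls the supremum of $\epsilon_{k-1}U_k$ and makes it tend to zero.

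These bounds prove the lemma. ∎

**Lemma 9.** *(i) If (1) converges from $F_0$ to a locally exponentially stable equilibrium $F^*$, then the method settles at $F^*$ from $F_0$.*

*(ii) If $\Phi(F)-F$ points strictly inward on every face of a compact box in $\mathcal D$, then statement 3 of Theorem 3 holds for that box.*

*Proof.* Let $\varphi$ be the flow of $h$. By Lemma 8 and Gronwall's inequality, if $F_k\in\mathcal K$, $l\ge k$ and $s_l-s_k\le\bar s+1$, then
$$\|F_l-\varphi_{s_l-s_k}(F_k)\|\le c(\bar s)\Big(\epsilon_k+\sup_{j\ge k}\|Z_j-Z_k\|\Big). \tag{7}$$
The right side is uniformly small with probability tending to one as $\sum_k\epsilon_k^2\to0$. It also tends to zero almost surely as $k\to\infty$.

(i) We may assume that the closed ball of radius $\gamma$ about $F^*$ lies in $\mathcal D$. Choose $r$ and $\bar s$ with the following properties:

- Trajectories starting within $r$ of $F^*$ stay within $\gamma/2$ of it.
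- After time $\bar s$, they are at most half their initial distance from $F^*$.
- After time $\bar s$, the trajectory of $F_0$ is within $r/2$ of $F^*$.

Take $\mathcal K$ to contain all these trajectories with a positive margin. Divide the sequence $s_k$ into windows of length between $\bar s$ and $\bar s+1$, allowing a shorter last window.

Suppose that the error (7) is always smaller than $r/2$, $\gamma/2$ and the margin. By induction, every complete window ends within $r$ of $F^*$, and the projection is never active. After the first window, $\|F_k-F^*\|\le\gamma$. If $s_k\to\infty$, the distances at the ends of the windows satisfy $d_{i+1}\le d_i/2+o(1)$, and (7) gives $F_k\to F^*$.

(ii) Let $\mathcal K$ be the box and take $\bar s=1$. For times in $[1,2]$, the flow maps $\mathcal K$ into a compact subset of its interior. Enlarge this subset to a compact neighborhood $\mathcal K'$ of it that contains $F_0$ and still lies in the interior. Trajectories from $\mathcal K'$ keep a positive distance from the boundary for times in $[0,2]$. If (7) is small enough, every window starts in $\mathcal K'$ and stays in $\mathcal K$. ∎

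## Appendix B: Proof of Theorem 2

Put $q=2-1/p$ and write
$$\Phi(F)-F=-P\,\mathcal V(P)\,P,\qquad\mathcal V(P)=P^{-q}-Q\Lambda Q-\Gamma(\Delta).$$
For $E\ne0$,
$$\langle E,D\mathcal V[E]\rangle=\langle E,D(P^{-q})[E]\rangle+2\operatorname{tr}(EQE\,Q\Lambda Q)+\mathcal B_\Sigma . \tag{8}$$

If $p\le1/2$, then $q\le0$ and $t\mapsto t^{-q}$ is nondecreasing. The first term is then nonnegative, and Lemma 6 shows that (8) is positive throughout $\mathcal D$.

If $p>1/2$, then $0<q\le1$. For $a,b>0$,
$$\frac{b^{-q}-a^{-q}}{a-b}\le\frac q2\big(a^{-q}b^{-1}+a^{-1}b^{-q}\big).$$
Indeed, by homogeneity we may take $a=e^t$ and $b=e^{-t}$. The left side is then $\sinh(qt)/\sinh t\le q$, and the right side is $q\cosh((1-q)t)\ge q$. Applying this in an eigenbasis of $P$ gives
$$\langle E,D(P^{-q})[E]\rangle\ge-q\operatorname{tr}(EQE\,P^{-q}).$$
At an equilibrium, $P^{-q}=Q\Lambda Q+\Gamma(\Delta)$, so (8) is at least $\mathcal B_\Sigma-q\mathcal N_\Sigma$. The hypothesis on $\rho$ says that $q\le2/\rho$. By Lemma 6, (8) is again positive.

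In both cases, the linearization of (1) at an equilibrium, written for the perturbation $E$ of $P$, is
$$\mathcal G[\dot E]=-D\mathcal V[E],\qquad\mathcal G[E]=Q\,\mathcal L^{-1}[E]\,Q .$$
In an eigenbasis of $F$, the operator $\mathcal G$ multiplies entries by positive numbers. It is therefore self-adjoint and positive definite, and $\langle E,\mathcal G[E]\rangle$ is a strict Lyapunov function.

Every equilibrium is thus exponentially stable. It is also a nondegenerate zero of $F-\Phi(F)$ with positive Jacobian determinant. By Lemma 7, each trap contains exactly one equilibrium. Any two points of $\mathcal D$ lie in a common trap, so the equilibrium is unique. Lemma 9(i) gives the last assertion. ∎

## Appendix C: Proof of Theorem 3

**Step 1: a chain of three coordinates.** Consider the frozen iteration with
$$\bar H=\begin{pmatrix}1&-1&0\\-1&2&-1\\0&-1&2\end{pmatrix},\qquad P=\operatorname{diag}(a,\tau,\tau),\qquad a,\tau\ge9,$$
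and noise covariance $e_3e_3^\top$. We have $0\prec\bar H\preceq4I$, so the eigenvalues $\mu_1,\mu_2,\mu_3$ of $P^{-1}\bar H$ lie in $(0,4/9]$.

The cofactor formula gives $T_{13}=1/\det(wP+\bar H)$. Since $\operatorname{Re}w=-|w|^2$, equation (2) becomes
$$\Delta_{11}(a)=\int\frac{|w|^2}{a^2\tau^4\prod_{j=1}^3\big(\mu_j^2+(1-2\mu_j)|w|^2\big)} .$$

Fix $a$ and let $\tau\to\infty$. Then $\mu_1\to1/a$, while $\tau\mu_2$ and $\tau\mu_3$ tend to the eigenvalues $\nu_2,\nu_3$ of the Schur complement $\left(\begin{smallmatrix}1&-1\\-1&2\end{smallmatrix}\right)$. Substitute $\omega=2t/\tau$. Since $2|t|/\pi\le\tau|w|\le|t|$ and $1-2\mu_j\ge1/9$, dominated convergence gives
$$\tau^3\Delta_{11}(a)\longrightarrow\frac1\pi\int_{\mathbb R}\frac{t^2\,dt}{(\nu_2^2+t^2)(\nu_3^2+t^2)}=\frac13 .$$
The limit does not depend on $a$.

Put $a_1=9$ and $a_2=9R$. Because $2-1/p>0$, we can fix $\tau$ so large that
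$$a_1^{2-1/p}\Delta_{11}(a_1)<a_2^{2-1/p}\Delta_{11}(a_2).$$
This inequality survives adding a small multiple of $I$ to the noise covariance. Multiplying the result by a suitable scalar, we obtain $\bar\Sigma\succ0$ for which $\bar S(a):=S_{11}=a^2\Delta_{11}(a)$ satisfies
$$\bar S(a_1)<a_1^{1/p},\qquad\bar S(a_2)>a_2^{1/p}.$$

Now let $a$ range over all stable values, which form an interval $(a_*,\infty)$ with $1\le a_*<9$. For $a\ge9$ we have $\bar H^{-1}-Q\succeq(\frac14-\frac19)I$, so $\bar S(a)$ is bounded there by (3).

As $a\downarrow a_*$, the quantity $y$ in (6) tends to zero. The corresponding vector satisfies $\|v\|^2\ge1/4$ and $9(v_2^2+v_3^2)\le1+y$. Hence $v_1$ stays away from zero, and $\bar S(a)\to\infty$ by (6).

We conclude that there are $a_*<a_0<a_1<a_2<a_3$ at which $\bar S(a)-a^{1/p}$ has the signs $+,-,+,-$.

**Step 2: damping.** Set $\lambda=\tau^{1/p}$ and $K=\operatorname{diag}(\theta,1,1)$, and define
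$$H_3=K\bar HK,\qquad\Sigma_3=\theta^{2/p-2}K\bar\Sigma K .$$
At $F=\operatorname{diag}\big((\theta^2a)^{1/p},\lambda,\lambda\big)$, the first component of the field is
$$\lambda+S_{11}-F_{11}=\lambda+\theta^{2/p}\big(\bar S(a)-a^{1/p}\big).$$
Fix $\theta$ so large that the four signs are unchanged.

**Step 3: holding the other learning rates nearly fixed.** We spread each of the last two coordinates over $N$ coordinates, so that damping dominates their statistics. Let $d=1+2N$, and define the isometry
$$V(z_1,z_2,z_3)=\big(z_1,\ z_2\mathbf 1_N/\sqrt N,\ z_3\mathbf 1_N/\sqrt N\big).$$
Take $\Lambda_k=\lambda I$ and
$$H=VH_3V^\top+(I-VV^\top),\qquad\Sigma=V\Sigma_3V^\top+N^{-1}(I-VV^\top).$$

Consider diagonal matrices $F$ with $F_{11}=(\theta^2a)^{1/p}$, where $a\in[a_0,a_3]$, and $F_{ii}\in[\lambda,\lambda+\delta]$ for $i>1$, where $\delta\le1$. Let $F^\circ$ have the same first entry and all other entries equal to $\lambda$.

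At $F^\circ$, the frozen iteration decouples between the range of $V$ and its orthogonal complement. Hence $S_{11}(F^\circ)$ is as in Step 2, and $S_{ii}(F^\circ)\le c_1/N$ for $i>1$, with $c_1$ independent of $N$.

For all these $F$, the eigenvalues of $P^{-1}H$ lie in a compact subset of $(0,1)$ that does not depend on $N$ or $\delta$. Also $|w+\mu|\ge\min(\mu,1-\mu)$ for $\mu\in(0,1)$. So $\|T\|$ is uniformly bounded, and $\Xi=wPT$ satisfies $\|\Xi(F)-\Xi(F^\circ)\|\le c\delta$.

Since $S=\int\Xi\Sigma\Xi^*$ and $\|\Sigma\|$ is bounded, the triangle inequality in $L^2$ gives
$$\big|S_{ii}(F)^{1/2}-S_{ii}(F^\circ)^{1/2}\big|\le c_2\delta\qquad\text{for all }i,$$
with $c_2$ independent of $N$ and $\delta$.

Choose $\delta$ so small that the four signs persist and $c_2\delta<\sqrt\delta/2$. Then choose $N>4c_1/\delta$. For $i>1$ we obtain $0<S_{ii}(F)<\delta$. The field therefore points strictly inward on every face of the two boxes given by $a\in[a_0,a_1]$ and $a\in[a_2,a_3]$.

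Both boxes are traps, so each contains an equilibrium by Lemma 7. Their first effective learning rates differ by at least $a_2/a_1=R$. Lemma 9(ii) gives statement 3.

**Step 4: a single block.** Place these $d$ coordinates on the diagonal of a $d\times d$ matrix. Give each off-diagonal entry a decoupled curvature $\varsigma>0$ and independent Gaussian noise of variance $\varsigma$.

For diagonal $F$ in either box and small $\varsigma$, the iteration is stable. Each off-diagonal entry evolves independently of all other entries. Hence $\Phi(F)$ is diagonal, and by (4) its $i$-th entry increases by $(d-1)\varsigma/(1-\varsigma Q_{ii})$.

For small $\varsigma$, the field restricted to diagonal matrices still points strictly inward on both boxes. The degree argument of Lemma 7, applied in this subspace, gives an equilibrium in each. ∎

## Appendix D: Proof of Theorem 4

By Lemma 7, every trajectory of (1) exists for all time and stays in a trap. In each case we prove that it converges to a unique, exponentially stable equilibrium. Lemma 9(i) then shows that the method settles.

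**Case (a).** Theorem 2 gives the equilibrium and its stability. The set $\{P\in\mathcal S:P\succ H\}$ is convex, and (8) is positive on it. Integrating along a segment gives $\langle P-P^*,\mathcal V(P)\rangle>0$ for $P\ne P^*$.

All matrices are diagonal, so (1) reads $\frac1pP_j^{1/p-3}\dot P_j=-\mathcal V_j(P)$. The function
$$\sum_j\frac1p\int_{P_j^*}^{P_j}(t-P_j^*)\,t^{1/p-3}\,dt$$
has derivative $-\langle P-P^*,\mathcal V(P)\rangle$ along the flow. It is a strict Lyapunov function on the compact trap, so the trajectory converges to $F^*$.

**Case (b).** Here $P=F$. Let $E$ solve the variational equation $\dot E=\Gamma(DS[E])-E$ along a trajectory. Using $\dot Q=-Q\dot FQ$ and (5),
$$\begin{aligned}\frac12\frac d{ds}\operatorname{tr}(QEQE)&=\operatorname{tr}(QEQ\,\dot E)-\operatorname{tr}(QEQEQ\,\dot F)\\&=(2\mathcal N_\Sigma-\mathcal B_\Sigma)-\mathcal N_\Sigma-\operatorname{tr}(QEQEQ\,\Lambda)\\&\le\mathcal N_\Sigma-\mathcal B_\Sigma .\end{aligned}$$
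Since $\rho\le2$, Lemma 6 shows that the last expression is negative for $E\ne0$. By compactness and homogeneity, it is at most $-c\operatorname{tr}(QEQE)$ on any trap.

The derivative of the flow map therefore decays exponentially, uniformly on the trap. The trap is convex, so all trajectories in it approach its equilibrium exponentially.

**Case (c).** For $p=1$, the method is invariant under the substitution
$$x\to A^{1/2}x,\qquad g\to A^{-1/2}g,\qquad F\to A^{-1/2}FA^{-1/2},$$
with the noise transformed like $g$ and $\Lambda_k$ like $F$. We may thus assume that $A=I$.

Then $H$ is right multiplication by $B$, which commutes with every $[P]$ and with $T$. By (2), $HCH$ is the iterate covariance for the noise covariance $H\Sigma H$. Integrating Lemma 6 along a segment gives
$$\langle F-F',\Phi(F)-\Phi(F')\rangle\le0\qquad\text{for }F,F'\in\mathcal D .$$
Any two trajectories therefore satisfy $\frac d{ds}\|F-F'\|_F^2\le-2\|F-F'\|_F^2$. An equilibrium exists by Lemma 7. Its uniqueness and the stated rate follow.

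**Time averages.** Let $x_k^*$ be the stationary iteration frozen at $F^*$ and driven by the same noise, with gradients $g_k^*$. With $\widehat Q_k=\widehat F_k^{-p}$,
$$x_{k+1}-x_{k+1}^*=(I-2\widehat Q_kH)(x_k-x_k^*)-2(\widehat Q_k-Q^*)g_k^* .$$
On the event $F_k\to F^*$, the first factor is eventually a uniform contraction in $\|\cdot\|_H$, and $\widehat Q_k-Q^*\to0$. By the ergodic theorem, the averages of $\|g_k^*\|^2$ are bounded. Hence the averages of $\|x_k-x_k^*\|^2$ tend to zero. The ergodic theorem for $x_k^*$ gives the claim. ∎

## Appendix E: Proof of Theorem 5

(i) As in case (c), reduce to $A=I$. Put $\bar C=\Gamma(C)$ and $\bar\Sigma=\Gamma(\Sigma)$. Applying $\Gamma$ to the stationary equation gives
$$\bar C=(I-2Q)\bar C(I-2Q)+4Q\bar\Sigma Q .$$
The matrix $F=I+\bar\Sigma$ is stable. For this $F$, direct substitution shows that $\bar C=I$ solves the equation, and the solution is unique because $\|I-2Q\|<1$. Hence $\Phi(F)=\bar\Sigma+\bar C=F$. This is the only equilibrium by Theorem 4(c).

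Undoing the two changes of variables gives the formulas. For a single block with $n=1$, the map $\Gamma$ is the identity. Gaussian noise then gives a Gaussian stationary law with covariance $\frac\alpha2H^{-1}$.

(ii) In the original units, (4) gives
$$S(F)=\frac2{\alpha b}\Big(\frac2\alpha H^{-1}-[F^{-1}]\Big)^{-1}.$$
The stated objective is strictly convex, and its gradient at $Q=F^{-1}$ equals $\Phi(F)-F$. It is therefore minimized exactly at the inverse of the equilibrium.

(iii) Return to $\alpha=2$. At an equilibrium with $\Lambda=0$, we have
$$\operatorname{tr}(HC)=\operatorname{tr}(QS)=\operatorname{tr}(QF)=m .$$
The mean loss is $m/2$, which becomes $\alpha m/4$ in the original units.

Take any $F'\succ0$ in $\mathcal S$, scaled so that $H\preceq[F']\preceq\kappa(F')H$. By (3),
$$\operatorname{tr}(F'^{-1}F)=\operatorname{tr}([F']^{-1}S)\le\operatorname{tr}(H^{-1}S)=m+\operatorname{tr}(H^{-1}\Sigma).$$
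Consequently,
$$H\prec[F]\preceq\big(m+\operatorname{tr}(H^{-1}\Sigma)\big)\,\kappa(F')\,H .$$
Taking the infimum over $F'$ and restoring $\alpha$ proves the bound. ∎
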